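# Certifying Optimality in Stochastic Programs with Integer Recourse: Fixed versus Random Technology Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of proving optimality in two-stage stochastic programs with pure integer recourse. The dimensions are fixed, and the random constraint data are normal or have a smooth positive density on a box.

When the technology matrix is fixed, we solve the sample average approximation problem with $N$ scenarios exactly in expected time $O(N^{1+\delta})$, for any $\delta>0$. The algorithm is always correct and needs no perturbation, uniqueness or growth condition.

When one row of the technology matrix is random, we prove a lower bound, assuming that decoding lattices in the worst case requires quantum circuits of exponential size. It applies to every instance with an optimal solution inside a face of large dimension $k$, provided the objective is smooth there and the random row can cause a jump in the recourse cost. On such an instance, every exact solver needs expected time $N^{\Omega(k/\log k)}$. Every sampling procedure whose lower bounds remain valid for nearby distributions needs time $\varepsilon^{-\Omega(k/\log k)}$ to reach a gap of $\varepsilon$.

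**Keywords:** Stochastic programming, integer recourse, sample average approximation, solution validation, average-case complexity, lattices.

## 1 Introduction

A two-stage stochastic program commits to a plan before some of its data are known, and pays to correct the plan once they are. When the corrections are integer, the problem is

$$\operatorname*{Min}_{x\in X}\big\{g(x):=c^Tx+\mathbb E[\Psi(h-Tx,q)]\big\},\tag{1}$$

where

$$\Psi(b,q):=\inf_{y\in Y}\{q^Ty: Wy\ge b\}.\tag{2}$$

Here $X\subset\mathbb R^d$, the set $Y$ consists of integer vectors, $W$ is a constant matrix with $m$ rows, and $\xi=(q,T,h)$ has distribution $P$. The *technology matrix* $T$ is random when first stage activities have uncertain yields, returns or durations.

Ahmed and Shapiro [1] proposed to solve (1) by sampling scenarios, optimizing the sample average by branch and bound, and validating the result with statistical lower bounds. Their optimization step assumes that $T$ is fixed. They showed that a moderate sample suffices, which leaves two costs to be determined.

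1. *Solving the sampled problem.* With $N$ scenarios the sample average is discontinuous and can have order $N^d$ pieces. Hard lists of scenarios can be constructed, but they say little about lists drawn from a well-behaved distribution.

2. *Validating a solution.* A candidate is known to be good only when it comes with a lower bound on the optimal value. Such a bound must exclude better decisions everywhere in $X$. This may be expensive even when a good candidate is evident.

In this paper we show that both costs depend sharply on whether $T$ is random. Throughout, the instance is fixed, and the random entries of $(T,h)$ are normal or have a smooth positive density on a box.

For fixed $T$, the exponent of the running time does not depend on the dimension (Theorem 1). The sampled problem can be solved exactly in expected time $O(N^{1+\delta})$, and a gap of $\varepsilon$ can be validated in time $O(\varepsilon^{-2-\delta})$. This holds for every cost vector, even if $g$ is constant.

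Our main result is that one random row of $T$ destroys this property, unless lattices can be decoded in subexponential quantum time (Theorem 2). Suppose that an optimal solution lies inside a face of $X$ of large dimension $k$, that $g$ is smooth there, and that the random row can cause a jump in the recourse cost at this solution. Then both exponents are $\Omega(k/\log k)$. The bound holds for each such instance. It covers all exact solvers, and all sampling procedures that remain valid near $P$, including those designed with knowledge of $P$.

## 2 The Sample Average Approximation Method

Given independent scenarios $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) problem is

$$\operatorname*{Min}_{x\in X}\Big\{\widehat g_N(x):=c^Tx+N^{-1}\sum_{n=1}^N\Psi(h^n-T^nx,q^n)\Big\}.\tag{3}$$

We write $v^*$ and $\widehat v_N$ for the optimal values of (1) and (3). All deterministic data are rational, and we assume the following.

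**(A1)** $X$ is a nonempty polytope.

**(A2)** $W$ is integral and $Y$ is the set of integer points of a polyhedron. The vector $q$ takes finitely many rational values and is independent of $(T,h)$.

**(A3)** The recourse cost is finite for every $x\in X$ and every $\xi$ in the support of $P$.

**(A4)** All entries of $h$, and possibly some entries of $T$, are random. Either these entries are jointly nondegenerate normal, or they have a density that is positive and $C^\infty$ on a compact box with rational endpoints and zero outside it.

Since $Wy$ is integral, we may assume that for some constant $R$ and all $b,q,j$,

$$\Psi(b,q)=\Psi(\lceil b\rceil,q),\qquad 0\le\Psi(b+e_j,q)-\Psi(b,q)\le R.\tag{4}$$

In the normal case this follows from the sensitivity theorem of [11], by which finite integer programming values change by a bounded amount under a unit change of the right-hand side. In the compact case only finitely many values of $\Psi$ occur, and we truncate $\Psi$ above and below them. By (4), $\widehat g_N$ is lower semicontinuous.

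A *bounding procedure* is a randomized algorithm that receives $\varepsilon>0$, draws independent scenarios, and returns a number. Reading a digit of a scenario takes one step. Write $P'\le 2P$ if the probability measure $P'$ gives each event at most twice its probability under $P$. We ask for two properties, for all sufficiently small $\varepsilon$.

- The procedure is *valid* if, for scenarios from any $P'\le2P$, its output exceeds the optimal value of (1) under $P'$ with probability at most $1/3$.
- It is *tight in time* $t(\varepsilon)$ if, for scenarios from $P$, it stops within $t(\varepsilon)$ steps with output at least $v^*-\varepsilon$, with probability at least $2/3$.

Validity near $P$ excludes a procedure that merely prints a stored copy of $v^*$. The statistical bounds of [20, 23] used in [1] rest on the inequality $\mathbb E[\widehat v_N]\le v^*$, which holds under every distribution.

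Two questions now arise. (i) Can (3) be solved on samples from $P$ in time $N^{O(1)}$, with an exponent independent of the dimension? (ii) Is there a valid procedure that is tight in time $\varepsilon^{-O(1)}$, in the same sense?

Sample sizes have been studied extensively [1, 10, 17, 22], but they do not answer these questions. Problem (3) can be solved by enumeration [25] or by branching on $Tx$ [2]. If all variables are integer and the blocks are fixed, nearly linear time suffices [12]. With continuous variables and fractional right-hand sides, Brand et al. [8] give an algorithm of order $N^d$ and prove W[1]-hardness. Their lower bound concerns worst-case inputs. Dey et al. [13] analyze branch and price on random binary packing programs of growing dimension.

The closest lower bounds concern the fitting of halfspaces. Lattice problems have been used to hide periodic structure in Gaussian data of growing dimension [9, 14, 26]. In fixed dimension, Ferreira Pinto et al. [15] obtain a worst-case bound from the $k$-SUM conjecture, and a bound for Gaussian data that is restricted to statistical query algorithms. Theorem 2 concerns a fixed dimension, a fixed distribution and unrestricted algorithms.

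Our reduction follows the alternation of decoding and sampling introduced by Regev [24], and uses his passage from testing to search. Chains of superlattices appear in [5], and a related transfer of exponential lattice hardness to a polynomial-time problem appears in [7]. The analysis in Section 4 is related to isolation arguments in discrete optimization [6] and to the optimization of Brownian paths [16].

## 3 Convergence Analysis

We first check that an exact solver yields a bounding procedure. Throughout, $C$ denotes constants that do not depend on $N$, and $L:=\lceil\log_2N\rceil$. A *rounded sample* is one whose random entries in $(T,h)$ have been rounded up to multiples of $4^{-L}$.

Let the sample, rounded or not, come from some $P'\le2P$, and let $g'$ be the objective under $P'$. Cover $X$ by $O(N^{2d})$ cubes of side $N^{-2}$. On the cube with center $x_0$, the recourse cost lies between the two values

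$$\Psi\big(h-Tx_0\pm C(1+\|T\|)N^{-2}\mathbf 1,\ q\big),$$

with or without rounding. Under $P$ and given $T$, each $h_j$ modulo 1 has a uniformly bounded density. By (4), the expected difference between the two values is $O(N^{-2})$ under $P$, and hence under $P'$. Both values grow at most linearly in $(T,h)$, so they have uniformly sub-Gaussian tails. A union bound over the cubes gives

$$\sup_{x\in X}|\widehat g_N(x)-g'(x)|\le N^{-1/2}\log N\tag{5}$$

with probability tending to one, uniformly in $P'$.

Fix $\delta>0$ and take $N=\lceil\varepsilon^{-2-\delta}\rceil$. By (5), the output $\widehat v_N-\varepsilon/2$ is valid. By Markov's inequality, it is tight in a constant multiple of the expected time needed to read and solve (3) under $P$.

## 4 Solving the SAA Problem

In this section we construct an exact algorithm with almost linear expected running time, under one more assumption.

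**(A5)** The matrix $T$ is deterministic.

The discontinuities are then parallel to the coordinate axes in the space of $Tx$. This allows us to fit a smooth model to the sample and verify its accuracy everywhere with few tests. The sampling noise ensures that few boxes survive the resulting bounds.

### 4.1 Structure in the Tender Space

In the compact case of (A4), multiply the rows by positive integers so that the support of $h$ has integer endpoints. We treat separately each of the finitely many cells $z+[0,1)^m$, $z\in\mathbb Z^m$, that meet $TX$. Put $u:=Tx-z$ and write $h^n=\bar h^n+t^n$ with $\bar h^n\in\mathbb Z^m$ and $t^n\in(0,1]^m$. Then

$$\lceil h_j^n-(Tx)_j\rceil=\bar h^n_j-z_j+\mathbb 1[t^n_j>u_j].$$

For $\sigma\in\{0,1\}^m$, let $\nu_\sigma$ be the measure that places the weight $\Psi(\bar h^n-z+\sigma,q^n)-\Psi(\bar h^n-z,q^n)$ at each point $t^n$. These weights lie in $[0,mR]$. Let $O_0(s):=(0,s]$ and $O_1(s):=(s,1]$. Up to a constant, $N\widehat g_N$ coincides on the cell with

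$$G(x):=Nc^Tx+F(Tx-z),\qquad F(u):=\sum_\sigma\nu_\sigma\Big(\prod_iO_{\sigma_i}(u_i)\Big).\tag{6}$$

For $\sigma_j=0$ define the nonnegative measure $\nu_{j\sigma}:=\nu_{\sigma+e_j}-\nu_\sigma$. Call the pair $(j,\sigma)$ *live* if $\nu_{j\sigma}\neq0$. If $u'$ is obtained from $u$ by increasing coordinate $j$, then

$$F(u)-F(u')=\sum_{\sigma:\,\sigma_j=0}\nu_{j\sigma}\Big((u_j,u'_j]\times\prod_{i\ne j}O_{\sigma_i}(u_i)\Big).\tag{7}$$

### 4.2 A Verifiable Model

Fix $\delta\in(0,1]$ and put $\delta_0:=\delta/(4m^2)$ and $D:=\lceil1/\delta_0\rceil$. Let $w$ be the largest power of two not exceeding $N^{-\delta_0}$. On each dyadic cube of side $w$, let $f_\sigma$ be the polynomial of degree at most $D$ whose moments up to degree $D$ on that cube equal those of $\nu_\sigma$.

Define $M$ like $F$ in (6), with the density $f_\sigma$ in place of $\nu_\sigma$. Then $M$ is a polynomial of bounded degree on each of these cubes. It satisfies (7) with the densities $f_{j\sigma}:=f_{\sigma+e_j}-f_\sigma$. By linearity, $f_{j\sigma}=0$ unless $(j,\sigma)$ is live.

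A *dyadic box* is a product of dyadic intervals, possibly of different lengths. Only $O(NL^m)$ dyadic boxes $B\subset(0,1]^m$ have volume $|B|\ge2^{-L}$, and each sample point lies in $O(L^m)$ of them. Let $\Delta\ge1$ be the least power of two such that, for all these boxes and all pairs $(j,\sigma)$,

$$\Big|\nu_{j\sigma}(B)-\int_Bf_{j\sigma}\Big|\le\Delta\sqrt{N|B|},\qquad\sup|f_{j\sigma}|\le\Delta N.\tag{8}$$

Any test involving polynomials of bounded degree in a bounded number of variables takes $O(1)$ arithmetic operations, by quantifier elimination. Hence $\Delta$ can be computed in $Nw^{-m}L^{O(1)}$ operations.

The usual dyadic decomposition extends (8) to an arbitrary box $B$. Process the coordinates in order. Suppose that the dyadic intervals chosen so far have lengths with product $v\ge2^{-L}$. Split the next side into at most $2L+2$ dyadic intervals of length at least $2^{-L}/v$, and at most two remainders, each inside a dyadic interval of that length. Stop at the remainders and continue with the other pieces.

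This divides $B$ into at most $(2L+4)^m$ parts. Each part is either a box covered by (8) or a subset of a dyadic box of volume $2^{-L}$. On a part of the second kind, $0\le\nu_{j\sigma}\le2\Delta$ and $|\int f_{j\sigma}|\le\Delta$. Therefore

$$\Big|\nu_{j\sigma}(B)-\int_Bf_{j\sigma}\Big|\le3(2L+4)^m\Delta\big(\sqrt{N|B|}+1\big).\tag{9}$$

Next cut $[0,1)$ at the multiples of $w$ and at the points $2^{-i}$ and $1-2^{-i}$, $1\le i\le L$. A product $\Omega$ of $m$ of the resulting half-open dyadic intervals is called a *region*. There are $O(w^{-m})$ regions. For each of them put

$$\theta_j:=N\max_{\sigma:\,(j,\sigma)\text{ live}}\ \prod_{i\ne j}\ \inf_{s\in\Omega_i}|O_{\sigma_i}(s)|,$$

with $\theta_j:=0$ if no such pair is live. On each $\Omega_i$ we have $\sup|O_{\sigma_i}|\le2\inf|O_{\sigma_i}|+1/N$. Thus every live pair satisfies

$$N\prod_{i\ne j}\ \sup_{s\in\Omega_i}|O_{\sigma_i}(s)|\le3^m(\theta_j+1).\tag{10}$$

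Changing one coordinate at a time and using (7), (9) and (10), we obtain

$$|(F-M)(u)-(F-M)(u')|\le K\sum_{j=1}^m\Big(\sqrt{\theta_j|u_j-u'_j|}+1\Big),\qquad u,u'\in\Omega,\tag{11}$$

where $K:=(16L+32)^m\Delta$. This inequality holds for every list of scenarios.

### 4.3 The Algorithm

For $\tau\in\{2^L,2^{L-1},\dots,1\}$, form a grid $\mathcal P_\tau$ on $\Omega$ by halving the mesh $\ell_j$ of side $j$ as few times as needed to obtain $\theta_j\ell_j\le\tau^2$. The first grid consists of $\Omega$ alone, and each box has at most $4^m$ children in the next grid. For a box $B$, let $X_B:=\{x\in X:Tx-z\in B\}$ and $G^*(B):=\inf_{X_B}G$. The following steps are carried out for every region of every cell.

**Initialization:** Compute $M$, $K$ and the numbers $\theta_j$. Set $\tau\leftarrow2^L$ and $\mathcal L\leftarrow\{\Omega\}$.

**Step 1 (Bounding):** Delete from $\mathcal L$ the boxes with $X_B=\emptyset$. For each remaining box $B$, with lower corner $u_B$, compute a number $\widetilde G(B)$ within 1 of

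$$(F-M)(u_B)+\inf_{x\in X_B}\{Nc^Tx+M(Tx-z)\}.$$

**Step 2 (Fathoming):** Delete $B$ if $\widetilde G(B)>\min_{B'\in\mathcal L}\widetilde G(B')+6mK\tau$.

**Step 3 (Branching):** If $\tau>1$, replace each box by its children, set $\tau\leftarrow\tau/2$, and go to Step 1.

**Step 4 (Termination):** For each $B\in\mathcal L$, find the scenarios whose recourse cost is not constant on $B$, and cut $B$ at the coordinates of their points $t^n$. For each resulting box $B'$ with $X_{B'}\ne\emptyset$, minimize $c^Tx$ over the closure of $X_{B'}$ and evaluate $\widehat g_N$ at the minimizer.

The output is the best point found in Step 4.

By (11), $|\widetilde G(B)-G^*(B)|\le3mK\tau$. Hence Step 2 never deletes a box with $G^*(B)=G^*(\Omega)$, and every box it retains satisfies

$$G^*(B)\le G^*(\Omega)+12mK\tau.\tag{12}$$

In particular, an optimal solution of (3) belongs to some $X_{B'}$ in Step 4. The recourse term is constant on this set. By lower semicontinuity, the point computed for $B'$ is also optimal. The algorithm is therefore always correct.

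Step 1 costs $O(N)$ operations per box: one pass through the sample, and a bisection with $O(L)$ tests of bounded size. The total work is polynomial in $N$ on every input.

### 4.4 Expected Running Time

Call an event *typical* if it fails with probability $\exp(-\Omega(L^2))$. Since the worst-case work is polynomial, we may assume polynomially many typical events.

*Live pairs.* A pair that is live with positive probability is live except with probability $e^{-\Omega(N)}$. We therefore carry out the analysis with the deterministic numbers $\theta_j$ and grids defined by these pairs.

*The size of $K$.* The measure $\mathbb E\nu_\sigma$ has density $N\varphi_\sigma$, where $\varphi_\sigma$ is a sum of integer translates of the density of $h$ with bounded weights. By (A4), $\varphi_\sigma$ is $C^\infty$ on $[0,1]^m$.

Take an orthonormal basis $(P_i)$ of the polynomials of degree at most $D$ on the unit cube, and transplant it to a cube of side $w$. On that cube, $f_\sigma=w^{-m}\sum_iP_i\int P_i\,d\nu_\sigma$. By Hoeffding's inequality, each integral is typically within $L\sqrt N$ of its mean. By Taylor's theorem, $|\mathbb Ef_\sigma-N\varphi_\sigma|\le CNw^D\le C$. Thus

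$$|f_\sigma-N\varphi_\sigma|\le Cw^{-m}L\sqrt N.$$

For the boxes in (8) we have $N|B|\ge1/2$, so Bernstein's inequality shows that $\nu_{j\sigma}(B)$ is typically within $L^2\sqrt{N|B|}$ of its mean. It follows that $\Delta\le Cw^{-m}L^2$, and so $K\le K_0:=Cw^{-m}L^{m+2}$.

*Isolation of nearly optimal points.* Fix a region $\Omega$, an index $j$ with $\theta_j>0$, and a number $A\ge1$. We claim that, typically, the coordinates $u_j$ of all $x\in X_\Omega$ with $G(x)\le G^*(\Omega)+A$ are covered by $O(L^2)$ intervals of length at most $2A^2L^3/\theta_j$.

Let $(j,\sigma)$ attain the maximum defining $\theta_j$. Some value of $(\bar h,q)$ with positive probability gives a weight $\beta>0$ in $\nu_{j\sigma}$. The density of $h$ is bounded below on the corresponding unit cube. We may therefore generate the sample so that each scenario is *marked* with a constant probability $p_0>0$, in which case it has this value of $(\bar h,q)$ and a uniform $t$.

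Call a marked scenario *useful* if $t_i\in O_{\sigma_i}(s)$ for all $i\ne j$ and all $s\in\Omega_i$. A scenario is useful with probability $p_0\theta_j/N$. On $\Omega$, it contributes a constant plus $\beta\mathbb 1[t_j>u_j]$ to $G$, and $t_j$ is uniform.

Let $\ell$ be the power of two with $A^2L^3\le\theta_j\ell<2A^2L^3$. We may assume $\ell<1/4$. Put $I_i:=((i-1)\ell,i\ell]$, and let $Z_i$ be the infimum of $G$ over the points of $X_\Omega$ with $(i-1)\ell\le u_j<i\ell$. It suffices to treat the indices $1<i<1/\ell$ in one residue class modulo 3.

For each such $i$, consider the $n_i$ useful scenarios with $t_j\in I_{i-1}\cup I_{i+1}$. Typically $n_i\ge p_0A^2L^3$. Condition on which scenarios these are, and on all data other than their coordinates $t_j$. Then

$$Z_i=Z_i^0+\beta B_i,$$

where the $Z_i^0$ are fixed, possibly infinite, and the $B_i$ are independent binomial variables with parameters $n_i$ and $1/2$.

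Let $r:=\lceil A/\beta\rceil$. For $|b-n_i/2|\le L\sqrt{n_i}$ and large $N$,

$$\frac{\mathbb P(B_i=b-r)}{\mathbb P(B_i=b)}=\prod_{l=0}^{r-1}\frac{b-l}{n_i-b+l+1}\ge1-C\Big(\frac{rL}{\sqrt{n_i}}+\frac{r^2}{n_i}\Big)\ge\frac12 .$$

The other values of $b$ have total probability at most $2e^{-2L^2}$, and there are at most $N$ indices. Hence $H(y):=\sum_i\mathbb P(Z_i\le y)$ satisfies

$$H(y+A)\le2H(y)+1\quad\text{for all }y.\tag{13}$$

If $H$ never reaches $L^2$, fewer than $L^2$ of the $Z_i$ are finite. Otherwise let $y_0$ be the least $y$ with $H(y)\ge L^2$. By independence, $G^*(\Omega)\le\min_iZ_i\le y_0$ except with probability $e^{-L^2}$. Applying (13) twice gives $H(y_0+A)\le4L^2+3$. By Chernoff's inequality, typically only $O(L^2)$ of the $Z_i$ are at most $y_0+A$. This proves the claim.

*Counting the work.* Apply the claim with $A=13mK_0\tau$. If side $j$ is subdivided in $\mathcal P_\tau$, its mesh exceeds $\tau^2/(2\theta_j)$. By (12), the retained boxes therefore use $O(K_0^2L^5)$ grid intervals in each coordinate. Their number is at most $w^{-2m^2}L^{O(1)}$.

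Suppose that a scenario is not constant on a box $B\in\mathcal P_1$. Its cost then changes along some coordinate $j$ within $B$. So, for some live pair $(j,\sigma)$, its point $t^n$ lies in the closure of

$$B_j\times\prod_{i\ne j}\ \bigcup_{s\in\Omega_i}O_{\sigma_i}(s),$$

where $B_j$ is side $j$ of $B$. By (10), this set has volume $O(1/N)$. Since $t^n$ has a bounded density, there are typically $O(L^2)$ such scenarios. Step 4 thus costs $NL^{O(1)}$ operations per box. Summing over levels and regions gives $Nw^{-3m^2}L^{O(1)}=O(N^{1+\delta})$.

Rounding the sample changes neither $\bar h^n$ nor the membership of $t^n$ in the dyadic intervals used above. It changes each moment by $O(1)$. The analysis therefore applies to rounded samples as well. On them the numbers that occur typically have $O(\log N)$ bits, and $\Psi$ is evaluated by integer programming in fixed dimension [18]. Together with Section 3, this proves the following.

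**Theorem 1.** *Assume (A1)–(A5) and let $\delta>0$. There is an algorithm that returns an optimal solution of (3) for every list of scenarios in the support of $P$. On a sample from $P$, it takes $O(N^{1+\delta})$ arithmetic operations in expectation. On a rounded sample, the same bound holds in bit operations. Moreover, some valid bounding procedure is tight in time $O(\varepsilon^{-2-\delta})$. The constants depend on the instance and on $\delta$.*

The algorithm uses no information about $P$ other than its support.

## 5 Solution Validation

We now drop (A5) and show that a fast bounding procedure would decode arbitrary lattices. The conditions on the instance are as follows.

**(B1)** All entries of the first row $T_1$ of $T$ are random.

**(B2)** Some optimal solution $x^*$ lies in the relative interior of a $k$-dimensional face of $X$, and $g(x)\le v^*+C\|x-x^*\|^2$ on this face.

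**(B3)** There is a point $(T^\circ,h^\circ)$ in the relative interior of the support such that $b^\circ:=h^\circ-T^\circ x^*$ is integer in its first component and in no other, and
$$\bar\beta:=\mathbb E[\Psi(b^\circ+e_1,q)-\Psi(b^\circ,q)]>0 .$$

For normal data, $g$ is smooth, so the inequality in (B2) is automatic. Condition (B3) then says only that the recourse cost depends on the first right-hand side.

For a lattice $\Lambda\subset\mathbb R^n$, let $\lambda_1(\Lambda)$ be the length of a shortest nonzero vector. In *bounded distance decoding* with parameter $\alpha$, we are given a basis of $\Lambda$ and a point within $\alpha\lambda_1(\Lambda)$ of $\Lambda$, and must find the nearest lattice vector. We use the following hypothesis.

**(H)** There is $\kappa>0$ such that, for every constant $\alpha>0$, bounded distance decoding cannot be solved by bounded-error quantum circuits of size $2^{\kappa n}$ times a polynomial in the input length.

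By [19], (H) holds if approximating $\lambda_1$ within a factor $n$ requires quantum circuits of size $2^{\Omega(n)}$. Exponential hardness of this kind is a usual assumption in lattice cryptography.

### 5.1 Hiding a Better Solution

Let $p$ be a large prime. For $S\in\mathbb Z_p^k$ and $\eta\in[1/p,1]$, let $\mu_{S,\eta}$ be the distribution of $(a,b)\in\mathbb Z_p^k\times[0,1)$ with density

$$1+\eta\cos2\pi(b-S\cdot a/p)$$

relative to the uniform distribution. Suppose that a valid procedure is tight in time $\varepsilon^{-E}$, where $E\ge1$. We show how to recover $S$ from samples of $\mu_{S,\eta}$ in time $p^{O(E)}$. Here and below, the constants in exponents are absolute, and $k$ is fixed as $p$ grows.

Parametrize the face by $x=x^*+V\zeta$, $\zeta\in\mathbb R^k$. Put

$$A:=T_1V,\qquad A^\circ:=T_1^\circ V,\qquad s:=h_1-T_1x^*-b_1^\circ.$$

By (B1), $(A,s)$ can be completed to an affine coordinate system for the random entries. Let $P_0$ give $q$ its original distribution and make these coordinates uniform on a small box, with $A\in A^\circ+\delta_1[0,1)^k$ and $s\in[-\delta_1,\delta_1)$.

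By (A4) and (B3), we can choose this box near $(T^\circ,h^\circ)$ so that two things hold. First, $P\ge\pi_0P_0$ for a constant $\pi_0\in(0,1)$. Second, for small $\zeta$ the recourse cost on the box is

$$\Psi(b^\circ,q)+[\Psi(b^\circ+e_1,q)-\Psi(b^\circ,q)]\,\mathbb 1[s>A\cdot\zeta].\tag{14}$$

Fix a phase $\phi\in\{0,\frac14,\frac12,\frac34\}$. We convert a pair $(a,b)$ into a scenario as follows. With probability $1-\pi_0$, ignore the pair and draw from $(P-\pi_0P_0)/(1-\pi_0)$. Otherwise draw $U$ uniformly from $[0,1)^k$ and $J$ uniformly from $\{-p^4,\dots,p^4-1\}$, and set

$$A:=A^\circ+\delta_1\frac{a+U}{p},\qquad s:=\delta_1\frac{J+b'}{p^4},\qquad b':=\{b+\phi\},$$

where braces denote the fractional part. Draw the remaining data as under $P_0$.

A uniform pair produces a scenario with distribution exactly $P$. A pair from $\mu_{S,\eta}$ produces a distribution $P'\le P+\pi_0P_0\le2P$.

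Suppose that $S\ne0$, represent its entries in $(-p/2,p/2)$, and consider $\zeta:=S/p^4$. The event $s\le A\cdot\zeta$ reads $J+b'\le t$, where

$$t:=A^\circ\cdot S/\delta_1+S\cdot(a+U)/p=O(p).$$

Its probability is $\mathbb E\big[p^4+\lfloor t\rfloor+\mathbb 1[b'\le\{t\}]\big]/(2p^4)$. Under $P_0$ it is $\mathbb E[p^4+t]/(2p^4)$, with the same distribution of $t$. Now

$$\mathbb 1[b'\le\{t\}]-\{t\}=1-b'-\{t-b'\},$$

and $b'$ is uniform because $S\ne0$. The probability therefore increases by $(\frac12-\mathbb E\{t-b'\})/(2p^4)$.

Modulo 1 we have $t-b'=Z+t'$, where $Z:=S\cdot a/p-b$ and $t':=A^\circ\cdot S/\delta_1+S\cdot U/p-\phi$. The variable $Z$ has density $1+\eta\cos2\pi Z$ and is independent of $t'$. Integration gives

$$\tfrac12-\mathbb E\{Z+t'\}=\frac{\eta}{2\pi}\,\mathbb E\sin2\pi t'.$$

Also,

$$\big|\mathbb Ee^{2\pi it'}\big|=\prod_{j=1}^k\Big|\frac{\sin(\pi S_j/p)}{\pi S_j/p}\Big|\ge(2/\pi)^k,$$

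where a factor with $S_j=0$ equals 1. For one of the four phases, $\mathbb E\sin2\pi t'\ge(2/\pi)^k/\sqrt2$. By (14) and (B2), the objective under $P'$ then satisfies

$$g'(x^*+V\zeta)\le v^*+Cp^{-6}-\frac{\pi_0\bar\beta\,(2/\pi)^k}{4\sqrt2\,\pi}\,p^{-5}\le v^*-3p^{-6}\tag{15}$$

for large $p$.

Run the procedure with $\varepsilon=p^{-6}$. Say that it *accepts* if it stops within $p^{6E}$ steps with output at least $v^*-2\varepsilon$. On uniform pairs it accepts with probability at least $2/3$ for every phase, by tightness. On $\mu_{S,\eta}$ with $S\ne0$, it accepts with probability at most $1/3$ for some phase, by validity and (15). Repetition distinguishes the two cases.

To recover an arbitrary $S$, consider each coordinate $j$ and each guess $\tilde s\in\mathbb Z_p$. In every pair, replace $a_j$ by a fresh uniform $\tilde a$, and replace $b$ by $b-\tilde sa_j/p+\tilde a/p$ modulo 1. If $\tilde s=S_j$, the result has distribution $\mu_{S',\eta}$ with $S'_j=1$. Otherwise the cosine averages to zero over the discarded $a_j$, and the result is uniform. These $kp$ tests determine $S$ in time $p^{O(E)}$.

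This computation can be done by a Boolean circuit. Real numbers are kept to $p^{O(E)}$ digits. Because the densities are bounded, this changes the digits read by the procedure with negligible probability. The constants of the instance are built into the circuit. The draws from $(P-\pi_0P_0)/(1-\pi_0)$ are independent of the input, so we treat them as part of the circuit's randomness.

### 5.2 Samples from a Lattice

We next obtain $\mu_{S,\eta}$ from a decoding problem. A *decoder of radius* $\rho<\lambda_1(\Lambda)/2$ is a Boolean circuit that returns the nearest lattice vector for every point within $\rho$ of $\Lambda$. All points that arise below have bit length bounded by a fixed polynomial in the input length, and decoders need handle only such points.

Let $\Lambda^*$ be the dual lattice, and let $D_{\Lambda^*,r}$ be the distribution on $\Lambda^*$ proportional to $\exp(-\pi\|v\|^2/r^2)$. Put $\Gamma(\mathcal S):=\sum_{y\in\mathcal S}\exp(-\pi r^2\|y\|^2)$. We use three known facts.

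**(F1)** [3] In polynomial time one can find a decoder for $\Lambda$ with a known radius between $4^{-n}\lambda_1(\Lambda)$ and $2^{-n}\lambda_1(\Lambda)$.

**(F2)** [4, Lemma 1.5] The points of any translate $\Lambda+y$ that have norm greater than $\sqrt n/r$ contribute at most $2^{-n}\Gamma(\Lambda)$ to $\Gamma(\Lambda+y)$.

**(F3)** [24, Lemma 3.14 and its proof] Given a decoder for $\Lambda$ of radius $\rho<\lambda_1(\Lambda)/2$ as an oracle, a polynomial-time quantum algorithm samples from $D_{\Lambda^*,r}$ with $r=\sqrt{n/2}/\rho$. Its error in total variation is $O(2^{-\kappa_0n})$, for an absolute constant $\kappa_0>0$.

For $v\sim D_{\Lambda^*,r}$, Poisson summation gives

$$\chi(y):=\mathbb Ee^{2\pi i\,v\cdot y}=\frac{\Gamma(\Lambda+y)}{\Gamma(\Lambda)}\ge e^{-\pi r^2\|y\|^2}.\tag{16}$$

The inequality follows by pairing opposite lattice vectors. The function $\chi$ is even and $\Lambda$-periodic.

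Assume that $k\ge3$ divides $n$, and choose a prime

$$2k^{n/k}\le p\le4k^{n/k}.\tag{17}$$

Let $\Lambda'\supset\Lambda$ be a lattice such that $\Lambda'/\Lambda\cong\mathbb Z_p^k$, with generators $u_1,\dots,u_k$. Suppose that $\lambda_1(\Lambda')>2\rho$, and let $r:=\sqrt{n/2}/\rho$. A point within $\rho/k$ of $\Lambda'$ has the form

$$y=y_0+\sum_jS_ju_j+z,\qquad y_0\in\Lambda,\quad\|z\|\le\rho/k.$$

Draw $v\sim D_{\Lambda^*,r}$ and, independently, $\omega\in[0,1)$ with density $1+\cos2\pi\omega$. Set

$$a_j:=p\,(v\cdot u_j)\bmod p,\qquad b:=(v\cdot y+\omega)\bmod1.\tag{18}$$

The Fourier coefficient of $(a,b)$ at $(l,l_0)\in\mathbb Z_p^k\times\mathbb Z$ vanishes if $|l_0|>1$. Otherwise it equals

$$2^{-|l_0|}\chi\Big(\sum_j(l_j+l_0S_j)u_j+l_0z\Big).$$

The three coefficients with $l=-l_0S$ are exactly those of $\mu_{S,\eta}$ with $\eta:=\chi(z)$. By (16) and (17),

$$1\ge\eta\ge e^{-\pi n/(2k^2)}\ge k^{-n/k}\ge1/p.$$

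For each $l_0\in\{-1,0,1\}$, the other coefficients are nonnegative and sum to at most $\Gamma((\Lambda'\setminus\Lambda)+l_0z)$. Every point of this set has norm greater than $2\rho-\rho/3>\sqrt n/r$. By (F2), the sum is at most $2^{-n}\Gamma(\Lambda')$. The same fact gives $\Gamma(\Lambda')\le1+2^{-n}\Gamma(\Lambda')$, so $\Gamma(\Lambda')\le2$. Hence the distribution of (18) is within $O(2^{-n})$ of $\mu_{S,\eta}$ in total variation.

Now suppose that we have a decoder of radius $\rho$ for $\Lambda$, and that the recovery in Section 5.1 uses $o(2^n)$ pairs. Use (F3) to draw and store a supply of vectors $v$. Given $y$, form the pairs (18) and recover $S$. Then apply the old decoder to $y-\sum_jS_ju_j$ and add $\sum_jS_ju_j$ to its answer.

Repeat the recovery with independent vectors and take a majority. Polynomially many repetitions make the error small enough for a union bound over all inputs $y$. Once the stored vectors and the other random choices are fixed, we have a circuit that is correct on all inputs. The probability of failure is at most $2^{-n}$ plus the total sampling error in (F3).

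We have thus turned a decoder of radius $\rho$ for $\Lambda$ into a decoder of radius $\rho/k$ for $\Lambda'$. The new decoder calls the old one only once.

### 5.3 Decoding an Arbitrary Lattice

The last construction shrinks the radius, but it also makes the lattice denser. We now arrange for the second effect to dominate.

Let $\Lambda$ be the input lattice and put $\lambda:=\lambda_1(\Lambda)$. By appending long orthogonal basis vectors, we may assume that $k$ divides $n$. We may also assume that the input length is at most $p$. Otherwise the $2^{O(n)}$ algorithm of [21] is already polynomial in that length.

Suppose that we have a decoder of radius $\rho_0\le\lambda/(100k)$. Choose a uniformly random ordered basis of $(p^{-1}\Lambda)/\Lambda\cong\mathbb Z_p^n$, and adjoin its elements to $\Lambda$ in groups of $k$. This gives

$$\Lambda=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_{n/k}=p^{-1}\Lambda,\qquad\Lambda_{i+1}/\Lambda_i\cong\mathbb Z_p^k.$$

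Let $\ell:=\lambda p^{-ik/n}/6$. If $\ell\le\lambda/p$, then $p^{-1}\Lambda$ has no nonzero vector shorter than $\ell$. Otherwise a packing argument bounds the number of these vectors by

$$(1+2\ell p/\lambda)^n\le(3\ell p/\lambda)^n=2^{-n}p^{n-ik}.$$

None of them lies in $\Lambda$, so each belongs to $\Lambda_i$ with probability at most $p^{ik-n}$. Thus, except with probability $n2^{-n}$,

$$\lambda_1(\Lambda_i)\ge\lambda p^{-ik/n}/6\quad\text{for all }i.\tag{19}$$

Put $\rho_i:=(2/p)^{ik/n}\rho_0$. By (17), $\rho_{i+1}\le\rho_i/k$ and $p^{k/n}\le4k$. By (19),

$$\lambda_1(\Lambda_{i+1})\ge\frac{\lambda p^{-ik/n}}{24k}>4\rho_0p^{-ik/n}\ge2\rho_i.$$

Section 5.2 therefore applies at every link of the chain. At the end we have a decoder of radius $2\rho_0/p$ for $p^{-1}\Lambda$. After scaling, this is a decoder of radius $2\rho_0$ for $\Lambda$.

Start from (F1) and perform $2n$ such doubling rounds. Apply the decoder from each round to the target, and return the nearest lattice vector obtained. All rounds are justified up to the first one whose final radius exceeds $\lambda/(100k)$. We have therefore solved bounded distance decoding with $\alpha=1/(100k)$.

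There are $O(n^2)$ links in all, and each adds $p^{O(E)}$ gates to the decoder. For an absolute constant $C_0$ and large $n$, both the size of the whole quantum circuit and the number of samples are at most

$$2^{C_0E\,n(\log k)/k}.\tag{20}$$

Suppose that $C_0E(\log k)/k\le\frac12\min\{\kappa,\kappa_0,1\}$. Then the accumulated sampling errors tend to zero, and the success probability tends to one. After polynomially many repetitions, the classical randomness can be fixed for all inputs of a given length, by the usual union bound. The resulting circuits contradict (H).

Finally, Section 3 with $N=\lceil\varepsilon^{-3}\rceil$ converts an exact solver with expected time $O(N^{E/4})$, where $E\ge4$, into a valid procedure that is tight in time $\varepsilon^{-E}$. We have proved the following.

**Theorem 2.** *Assume (H). There are constants $\kappa_1>0$ and $k_0$, depending only on $\kappa$, with the following property. Consider any instance satisfying (A1)–(A4) and (B1)–(B3) with $k\ge k_0$, and put $E:=\kappa_1k/\log k$.*

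*(a) No valid bounding procedure is tight in time $\varepsilon^{-E}$.*

*(b) No algorithm that returns $\widehat v_N$ for every list of scenarios takes $O(N^{E/4})$ bit operations in expectation on rounded samples from $P$.*

Enumerating the pieces of $\widehat g_N$ takes expected time $N^{O(d)}$. When $k$ is proportional to $d$, Theorem 2 therefore determines both exponents up to a logarithmic factor.

## 6 Examples

*A fixed technology matrix.* The test problem of [1] has two first stage variables and a binary knapsack with two rows as its recourse. Its right-hand side discretizes the uniform distribution on $[5,15]^2$. With the uniform distribution itself, (A1)–(A5) hold, and Theorem 1 applies. The exponent $1+\delta$ is unchanged for any fixed numbers of rows and variables.

*Random yields.* Let $h,T_1,\dots,T_d$ be independent standard normal scalars, and consider

$$\operatorname*{Min}_{x\in[-1,1]^d}\ c^Tx+\mathbb E\Big[\min\Big\{y\in\mathbb Z_+:\ y\ge h-\sum_jT_jx_j\Big\}\Big].$$

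With $\Phi$ the standard normal distribution function, the expected recourse cost is

$$\sum_{i\ge0}\Phi\Big(-i\big/\sqrt{1+\|x\|^2}\Big).$$

It is smooth and strictly increasing in $\|x\|$. For every sufficiently small $c$ the optimum is interior, and (B1)–(B3) hold with $k=d$ and $(T^\circ,h^\circ)=0$.

For $c=0$, the true solution is plainly $x=0$. Yet under (H), for large $d$, every exact solver needs expected time $N^{\Omega(d/\log d)}$ on the SAA problems. If the single variable $y$ is made continuous, these problems are linear programs.

## 7 Concluding Remarks

A fixed technology matrix is assumed in [1, 2] because it suits a particular branching rule. We have shown that, under (H), the assumption matters for every exact method. With fixed $T$ and the distributions in (A4), optimality in the SAA problem can be proved in almost linear expected time. With one random row, on every instance satisfying (B1)–(B3) with $k$ large, the exponent grows almost linearly in $k$.

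The reason for the difference is geometric. For fixed $T$, any unusually good decision must show up in one of the $O(NL^m)$ counts in (8). For random $T$, such a decision can be hidden in a single high frequency of the data, as in (15).

Theorem 1 is asymptotic. Its constants grow rapidly with the dimension and with $1/\delta$, and we have not implemented the algorithm. It does not cover mixed-integer recourse. Theorem 2 is conditional on (H), and it does not exclude methods that give up validity near $P$, for instance by integrating a known density. Whether the factor $\log k$ can be removed remains open.
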